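# Conditionally Tight Time Bounds for the Merchant Subtour Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Merchant Subtour Problem (MSP) of Verweij and Aardal, a vehicle of limited capacity follows a cycle through some of $n$ cities and carries those goods that pay best. The best load for a given cycle is found by linear programming, so trying all cycles solves the problem in time $n^{O(n)}$. We show that, under the Exponential Time Hypothesis (ETH), time $n^{\Omega(n)}$ is necessary. This holds even if travel is free, there is no time limit, and all numbers are polynomially bounded. Under ETH the MSP therefore has no analogue of the Held–Karp algorithm.

In contrast, a solution that gives up at most a fraction $\varepsilon$ of the revenue can be found in time $(1/\varepsilon)^{O(n)}$ and polynomial space, on arbitrary instances. Under Gap-ETH this is optimal, up to a constant factor in the exponent, for every sufficiently small fixed $\varepsilon$. For polynomially bounded travel times we also determine, under ETH, how the exact complexity grows with the capacity. As a by-product we obtain a tight ETH bound for channel assignment with small separations.

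## 1 Introduction

The merchant of Verweij and Aardal [14] drives a van round a cycle of his own choosing and earns money by carrying goods between the cities on it. The Merchant Subtour Problem (MSP) asks for the most profitable cycle and load. It arose as the pricing problem in a column generation approach to pickup and delivery. Verweij and Aardal proved that the load for a fixed cycle is governed by a totally unimodular matrix. On this basis they built an exact algorithm, which solved instances with up to 22 cities, and a heuristic that came within a few percent of the optimum on average.

How much time do these two tasks require? For the travelling salesman problem, dynamic programming replaces the $n!$ orders of the cities by $2^n$ subsets [2, 6]. If travel times are polynomially bounded, the same method solves the MSP when the capacity is never binding. It also does so when the amounts to be shipped are prescribed. In both cases the set of cities visited so far says all that is needed about the cargo. The only further ingredient of the MSP is a loading problem that is solvable in polynomial time, so one might expect a $2^{O(n)}$ algorithm in general. We show that under ETH there is none, but that there is one for every fixed accuracy.

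### 1.1 Problem Definition

An instance has $n$ cities, one of which is the depot $s$, a capacity $D$ and a time limit $T$. Each ordered pair $(u,v)$ of distinct cities has a travel cost $c_{uv}$, a travel time $t_{uv}$, a demand $d_{uv}$ and a unit profit $p_{uv}$. All data are non-negative integers. A pair with positive demand is a *commodity*, so there is at most one commodity per ordered pair.

**Definition 1.1.** A *feasible subtour* consists of a directed cycle through $s$ with travel time at most $T$, called the *route*, and integer amounts $0\le z_{uv}\le d_{uv}$. We may have $z_{uv}>0$ only if $u$ precedes $v$ on the route, where $s$ counts as both first and last. These $z_{uv}$ units occupy every arc from $u$ to $v$, and no arc may carry more than $D$ units.

The *revenue* of a subtour is $R=\sum p_{uv}z_{uv}$. Its *profit* is $R-C$, where $C$ is the travel cost of the route. Staying at the depot is allowed and has profit zero. The MSP is to maximise the profit. We call an instance *free* if all travel costs and times are zero.

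**Lemma 1.2** (Verweij and Aardal [14, Section 2.1]). *For a given route, amounts of maximum revenue can be computed in polynomial time. Allowing fractional amounts does not increase this maximum.*

### 1.2 Results

ETH [7] asserts that for some $\delta>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\delta N})$. Gap-ETH [4, 9] asserts the same for formulas with $O(N)$ clauses and the easier task of telling satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses. Our upper bounds omit a factor polynomial in the input length. In all our lower bounds for the MSP, the numbers in the instance are polynomially bounded in $n$.

**Theorem 1.3.** *Assume ETH. There is an $\alpha>0$ such that no algorithm solves the MSP in time $O(n^{\alpha n})$, even on free instances.*

**Theorem 1.4.**

*(i) Given any instance and $0<\varepsilon\le 1/2$, one can find in time $(1/\varepsilon)^{O(n)}$ and polynomial space a feasible subtour whose profit is at least $(1-\varepsilon)R-C$, for every feasible subtour with revenue $R$ and travel cost $C$.*

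*(ii) Assume Gap-ETH. There is an $\alpha>0$ such that, for every sufficiently small fixed $\varepsilon>0$, no algorithm achieves this guarantee in time $O((1/\varepsilon)^{\alpha n})$, even on free instances.*

The subtour in (i) respects the capacity and the time limit exactly. On free instances it is an ordinary $(1-\varepsilon)$-approximation.

**Theorem 1.5.**

*(i) The MSP can be solved exactly in time $(2+D/n)^{O(n)}(T+1)$.*

*(ii) Assume ETH. There is an $\alpha>0$ such that the following holds, even with zero travel times. For every sufficiently large fixed $\rho$, instances with $D\le\rho n$ cannot be solved in time $O(\rho^{\alpha n})$. For every fixed $0<\eta\le1$, instances with $D\le n^{1+\eta}$ cannot be solved in time $O(n^{\alpha\eta n})$.*

Part (i) is the obvious dynamic program, which records the cargo on board. Part (ii) says that its state space is of the right size.

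### 1.3 Related Literature

Verweij and Aardal [14] proved the MSP $\mathcal{NP}$-hard by a reduction from the travelling salesman problem. Such a reduction cannot exclude time $2^{O(n)}$. Recent work on related models concerns approximation in polynomial time. Zhao and Xiao [16] give upper and lower bounds for dial-a-ride, where all requests must be served. Ye, Chen and Chen [15] give a constant factor for revenue maximisation with unit capacity and symmetric times.

Packing many Boolean variables into one variable with a large domain is a standard route to superexponential bounds; see Traxler [13] and Lokshtanov, Marx and Saurabh [8]. Cygan et al. [3] proved $n^{\Omega(n)}$ bounds for graph homomorphism and subgraph isomorphism. From them we take the idea of guessing how often each value is used, so that a solution becomes a bijection.

The closest result is that of Socała [12], who proved an $n^{\Omega(n)}$ bound for channel assignment. There, as here, two objects interact only through their distance and a single threshold. His reduction stores the formula in exponentially large numbers. Ours needs only small numbers, and Corollary 2.4 strengthens his theorem accordingly.

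Our approximation algorithm combines the halving of a route, due to Gurevich and Shelah [5], with the rounding of load profiles used by Bansal et al. [1] for unsplittable flow on a fixed path. The additional step is to let the precision grow with the depth of the recursion. This keeps both the total error and the base of the running time independent of $n$.

## 2 The Placement Problem

In this section we prove a lower bound for an intermediate problem. The position of a city on a route holds about $\log n$ bits, but a commodity can only compare a distance with one threshold. It cannot read a chosen bit of a position. We get round this by letting cities stand for *values*, and positions for *variables*. A commodity can then test one entry of an arbitrary table, provided that the two variables lie close together. We arrange the variables so that all distant constraints merely copy whole values, which thresholds can enforce.

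Logarithms have base two, and $x^+=\max(x,0)$.

### 2.1 Definition

An instance of the *placement problem* has *blocks* $1,\dots,B$ and an ordered list of disjoint *pools*. A pool consists of some *slots* and equally many *tokens*. Each slot $x$ lies in a block $\beta(x)$, and the slots of a pool lie in different blocks. There are $m$ slots in total.

There is also a set of *rewards* $(a,b,p)$. Here $a$ and $b$ are tokens, the pool of $a$ comes before that of $b$, and $p\in\{1,\dots,B\}$. Each pair of tokens has at most one reward, and each token occurs in at most $g$ rewards. We assume $2\le B\le m$ and $g\ge2$.

**Definition 2.1.** A *placement* assigns the tokens of each pool bijectively to its slots. Write $\beta(a)$ for the block in which token $a$ is placed. The *score* of the placement is

$$\sum_{(a,b,p):\ \beta(a)\le\beta(b)}\bigl(p-\beta(b)+\beta(a)\bigr)^+ .\tag{1}$$

### 2.2 Reduction from Satisfiability

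A *constraint graph* is an $r$-regular bipartite multigraph with $N$ vertices on each side, in which every edge has a non-empty set of allowed pairs of labels from $\{0,1\}^3$. A labelling of the vertices *violates* an edge if it gives its ends a pair that is not allowed. The graph is *satisfiable* if some labelling violates no edge.

**Lemma 2.2.** *Under ETH there are constants $r\ge3$ and $\delta>0$ such that satisfiability of constraint graphs cannot be decided in time $O(2^{\delta N})$. Under Gap-ETH there are such constants, and a $\gamma>0$, for which this holds even when every labelling of an unsatisfiable input violates at least $\gamma rN$ edges.*

*Proof.* We may assume that the formula has linearly many clauses and that each variable occurs a bounded number of times. This follows from the sparsification lemma [7] and the linear-size, gap-preserving reduction of Papadimitriou and Yannakakis [11]. Take the incidence graph of clauses and variables. The label of a clause is an assignment to its variables, and the first bit of the label of a variable is its value. An edge allows the pairs in which the clause is satisfied and the two labels agree. Every clause falsified by the variable labels then has a violated edge. Finally, add isolated vertices to balance the sides, and edges allowing all pairs to make the graph regular. □

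From now on $r$, $\delta$ and $\gamma$ are fixed, and hidden constants may depend on them.

**Theorem 2.3.** *Let $G$ be a constraint graph, let $q\ge64$ be an integer with $q^{r(r+2)}\le N$, and put $w=\lfloor(\log q)/6\rfloor$. One can compute an integer $S^*$ and list at most $3^m$ placement instances, in polynomial time each, with common parameters*

$$B=2q^r,\qquad g=rq^3,\qquad 4rN/w\le m\le 6rN/w,$$

*such that no placement has score above $S^*$ and the following hold.*

*(i) If $G$ is satisfiable, then some instance has a placement of score $S^*$.*

*(ii) If some instance has a placement of score $S^*-x$, then some labelling of $G$ violates at most $rwx$ edges.*

*Proof.* We build the instances in five steps.

*Classes.* By König's theorem, colour the edges with $r$ colours so that every vertex meets each colour once. Put $K=q^r$. Split the left vertices into classes $0,\dots,K-1$ of size at most $\lceil N/K\rceil$. The *type* of a right vertex is the list of the classes of its $r$ neighbours, in order of colour. Spread the vertices of each type as evenly as possible over right classes $0,\dots,K-1$.

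There are $K^{r-1}$ types with entry $i$ in position $h$, and together they contain at most $\lceil N/K\rceil$ vertices. Since $K^{r+2}\le N$, the number of edges of colour $h$ between left class $i$ and right class $j$ is at most

$$\lceil N/K\rceil/K+K^{r-1}\le 2N/K^2 .$$

*Slots.* Divide these edges into $\mu=\lceil 2N/(K^2w)\rceil$ *bundles* $(h,i,j,\nu)$, $1\le\nu\le\mu$. Each bundle is an ordered list of at most $w$ edges and may be empty. It gets a *left slot* in block $i+1$ and a *right slot* in block $K+j+1$. Thus $B=2K$ and $m=2rK^2\mu$. The bounds on $m$ follow from $K^2w\le N$.

*Pools.* Write $i$ and $j$ in base $q$, with digits $i_1,\dots,i_r$ and $j_1,\dots,j_r$. Two bundles belong to the same *group* if they have the same $h$ and $\nu$, the same digits of $i$ and of $j$ outside position $h$, and the same difference $j_h-i_h$. The left slots of a group form a pool, and so do its right slots. Left pools are listed before right pools. We record three properties.

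- A group has at most $q$ bundles. The $q^2$ choices of $(i_h,j_h)$ form $2q-1$ groups, so there are at most $m/q$ groups.
- The distance $\Delta=K+j-i$ between the two slots of a bundle is constant on each group.
- The slots of a pool of colour $h$ lie in distinct blocks, whose class numbers differ only in digit $h$. Hence two pools of different colours have at most one block in common.

*Tokens.* A *word* is an element of $\{1,\dots,64\}^w$, so there are at most $q$ words. For each group choose a multiset of words with as many members as the group has bundles. Each member gives a token $a$ in the left pool and a *twin* $a'$ in the right pool, both carrying that word. Every combination of choices gives one instance. A group of $k$ bundles has at most $2^{k+q}$ choices, so there are at most $2^{m/2+m}\le3^m$ instances.

For each edge, list its allowed pairs as a sequence of length 64, with repetitions if necessary. A word placed in a slot selects, by its $k$-th entry, an allowed pair for the $k$-th edge of the bundle. It thereby *proposes* a label for the end of that edge on the side of the slot.

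*Rewards.* Call two slots on the same side *adjacent* if their bundles share a vertex on that side. Adjacent slots $x,y$ lie in the same block and have different colours. That block is therefore the only one common to their pools. Suppose that the pool of $x$ comes first. For all tokens $a,b$ of these two pools such that $a$ in $x$ and $b$ in $y$ would propose the same labels for all shared vertices, create the reward $(a,b,1)$. It pays exactly when $a$ and $b$ are in the same block, that is, in $x$ and $y$. These rewards therefore pay a total of 1 if the proposals made in $x$ and $y$ agree, and 0 otherwise.

Next, for each group and all distinct tokens $a,b$ of its left pool, create the reward $(a,b',\Delta)$. If the pairs with $a=b$ were included too, these rewards would pay

$$A=\sum_{x,y}\bigl(\Delta-\beta(y)+\beta(x)\bigr)^+$$

in every placement, where $x$ and $y$ range over the left and right slots of the group.

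A pool contains slots adjacent to slots of at most $qw(r-1)$ other pools. Hence a token occurs in at most $q+q^2w(r-1)\le g$ rewards. This completes the construction.

Let $S^*$ be the number of adjacent pairs plus the sum of $A$ over all groups. For a left token $a$, put $e(a)=\Delta-\beta(a')+\beta(a)$. Every placement satisfies

$$S^*-\text{score}=x_1+x_2,\qquad x_1=\sum_a e(a)^+,\tag{2}$$

where $x_2$ is the number of adjacent pairs whose proposals disagree. In particular, no score exceeds $S^*$.

To prove (i), take a satisfying labelling and describe its restriction to each bundle by a word. Choose the multisets formed by these words, and put a pair of twins with the appropriate word into the two slots of each bundle. Then $x_1=x_2=0$.

To prove (ii), note that the numbers $e(a)$ sum to zero in each group, because a placement is a bijection. Hence $\sum_a|e(a)|=2x_1$. If $e(a)=0$, then $a$ and $a'$ occupy the two slots of one bundle. So all but at most $2x_1$ bundles hold twins, and every edge of a bundle holding twins receives an allowed pair of proposals. At most $wx_2$ vertices receive conflicting proposals. Give every other vertex its proposed label, and label the rest arbitrarily. At most $2wx_1+rwx_2\le rwx$ edges are violated. □

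Since $w\ge(\log q)/12$, we have $m\log q\le72rN$. Consequently there are constants $\alpha_0>0$ and $q_0\ge 64$ such that

$$3^m\,q^{\alpha_0 n}\le 2^{\delta N/2}\qquad\text{whenever } q\ge q_0 \text{ and } n\le5m.\tag{3}$$

All our lower bounds use (3) in the same way. We translate each placement instance into an instance of size $n\le5m$ of another problem. An algorithm for that problem with running time $O(q^{\alpha_0n})$ would then contradict Lemma 2.2.

### 2.3 Channel Assignment

In the *channel assignment problem* we are given $n$ vertices, symmetric separations $\omega(u,v)\in\{0,\dots,\ell\}$ and a span $B$. We must find a map $f$ into $\{1,\dots,B\}$ with $|f(u)-f(v)|\ge\omega(u,v)$ for all $u\neq v$. McDiarmid [10] solves it in time $(2\ell+1)^n$, up to a polynomial factor. In terms of $\ell$, the reduction of Socała [12] excludes only time $2^{o(n\log\log\ell)}$.

**Corollary 2.4.** *Assume ETH. There is an $\alpha>0$ such that channel assignment cannot be solved in time $O(\ell^{\alpha n})$ for any sufficiently large fixed $\ell$, nor in time $O(n^{\alpha n})$ when $\ell\le n$.*

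*Proof.* Take the tokens of an instance from Theorem 2.3, together with vertices $y_1,\dots,y_B$ that have $\omega(y_i,y_j)=|i-j|$. Up to reflection, these force $f(y_i)=i$. Require separation 1 between a token and $y_i$ if its pool has no slot in block $i$, and between any two tokens of one pool. The feasible maps are now the placements.

For adjacent slots, require separation 1 between tokens of their pools whose proposals in these slots would disagree. Require separation $\Delta$ between twins. By (2), exactly the placements of score $S^*$ remain feasible. There are $m+B\le2m$ vertices, and all separations are below $B=2q^r$. Apply (3) with $q=\lfloor(\ell/2)^{1/r}\rfloor$ for the first claim and $q=\lfloor N^{1/(r(r+2))}\rfloor$ for the second. □

## 3 Lower Bounds for the MSP

In this section we turn placements into subtours. The device is a *toll*: a commodity that can fill the whole vehicle on one arc. Every other unit carried over that arc displaces a unit of the toll. A shipment thus earns its profit less a charge for each toll that it passes, as in (1).

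### 3.1 From Placements to Subtours

Fix a placement instance, let $S_{\max}$ be its maximum score, and let $\lambda\ge1$ be an integer. Put

$$D=gB(\lambda+m),\qquad R_0=(2B+1)\lambda D+3mD .$$

We define a free instance of capacity $D$. Its cities are the depot, the tokens, the slots, and $e_0,f_0,\dots,e_B,f_B$. Hence $2m\le n\le5m$. The commodities are as follows.

| Kind | Pairs | Demand | Unit profit |
|---|---|---|---|
| toll | $(e_i,f_i)$ for $0\le i\le B$ | $D$ | $\lambda$ |
| chain | $(f_{i-1},e_i)$ for $1\le i\le B$ | 1 | $\lambda D$ |
| anchor | $(f_{\beta(x)-1},x)$ and $(x,e_{\beta(x)})$ for each slot $x$ | 1 | $D$ |
| feed | $(a,x)$ for each token $a$ and slot $x$ of the same pool | $D$ | 1 |
| reward | $(a,b)$ for each reward $(a,b,p)$ | 1 | $\lambda p$ |

**Lemma 3.1.** *The optimal profit of this instance lies between $R_0+\lambda S_{\max}-2gm^2$ and $R_0+\lambda S_{\max}$.*

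*Proof.* For the lower bound, take an optimal placement. Visit $e_0,f_0,\dots,e_B,f_B$ in this order. Between $f_{i-1}$ and $e_i$ visit the slots of block $i$ in the order of their pools, each directly preceded by its token. Ship all chains, all anchors, and all rewards that contribute positively to (1). These are at most $B+2m+gm/2\le2gm\le D$ units.

Fill the remaining capacity of each arc $(e_i,f_i)$ with its toll, and that of each arc from a token to its slot with the feed. Only rewards displace tolls, and the reward $(a,b,p)$ displaces $\beta(b)-\beta(a)$ units. Each of the $m$ feeds used ships at least $D-2gm$ units. The lower bound follows.

For the upper bound, take any feasible subtour. Each toll and each chain earns at most $\lambda D$. All feed units for a slot use the arc entering it, so the anchors and feeds of one slot earn at most $3D$. All rewards together earn at most $\lambda Bgm\le\lambda D$. If some toll or chain is not shipped at all, the revenue is therefore at most $R_0$. We may thus assume that $e_0,f_0,\dots,e_B,f_B$ are visited in this order.

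For a visited token or slot $v$, let $\pi(v)$ be the number of cities $f_i$ that precede it. Every feed or reward unit carried past $f_i$ lowers by one the amount of toll $(e_i,f_i)$ that can be shipped. So we obtain an upper bound on the revenue by crediting every toll with $\lambda D$, and charging $\lambda(\pi(v)-\pi(u))$ to each feed or reward unit shipped from $u$ to $v$. After this charge, a feed unit earns a positive amount only if $\pi(u)=\pi(v)$. A reward $(a,b,p)$ earns at most $\lambda(p-\pi(b)+\pi(a))^+$ if both tokens are visited and $\pi(a)\le\pi(b)$, and nothing otherwise.

Call a slot $x$ *good* if both its anchors are shipped and some token $a$ of its pool has $\pi(a)=\beta(x)$. Shipping both anchors forces $\pi(x)=\beta(x)$. Hence the anchors and feeds of a slot that is not good earn at most $2D$ after the charge. Let $k$ be the number of such slots.

Assign to each good slot a token as in the definition. These tokens are distinct, because the slots of a pool lie in different blocks. Assign the other $k$ tokens arbitrarily within their pools to obtain a placement. A reward involving none of these $k$ tokens earns at most $\lambda$ times its contribution to (1). The other rewards earn at most $kg\lambda B$ in total. The revenue is therefore at most

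$$R_0-kD+\lambda S_{\max}+kg\lambda B\le R_0+\lambda S_{\max}.\qquad\square$$

If travel costs are allowed, the error term disappears.

**Lemma 3.2.** *Take $\lambda=1$ and delete the feeds. Give each arc entering a slot the cost $D$, unless it comes from a token of the same pool. Then $D\le gBn$, and the optimal profit is exactly $R_0-mD+S_{\max}$.*

*Proof.* We have $D=gB(m+1)\le gBn$. The route constructed in Lemma 3.1 has cost zero and earns the stated amount. In the upper bound, count the cost of entering a slot in place of its feeds. Each slot then contributes at most $2D$. A slot that is not good contributes at most $D$: either it misses an anchor, or its predecessor is not a token of its pool. The rest of the argument is unchanged. □

### 3.2 Proofs of the Lower Bounds

In each proof we apply Theorem 2.3 to a constraint graph $G$ with $N$ sufficiently large. Then $n\ge m\ge\sqrt N$, and all numbers constructed are polynomial in $N$ and hence in $n$.

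*Proof of Theorem 1.3.* Take $q=\lfloor N^{1/(r(r+2))}\rfloor$ and $\lambda=2gm^2+1$. Scores are integers. By Theorem 2.3 and Lemma 3.1, $G$ is therefore satisfiable if and only if one of the instances has optimal profit above $R_0+\lambda(S^*-1)$. Since $n\le q^{O(1)}$, we have $n^{\alpha n}\le q^{\alpha_0n}$ for a suitable constant $\alpha>0$. Now apply (3). □

*Proof of Theorem 1.4(ii).* Let $q\ge q_0$ be fixed, and take $\lambda=\lceil24rgm/\gamma\rceil$. Suppose that every labelling of $G$ violates at least $\gamma rN$ edges. By Theorem 2.3(ii), every placement then falls short of $S^*$ by at least $\gamma N/w\ge\gamma m/(6r)$. So all instances have optimal profit at most

$$R_0+\lambda S^*-4gm^2 .$$

If $G$ is satisfiable, some instance has optimal profit at least $R_0+\lambda S^*-2gm^2$. This profit is at most $R_0+\lambda gBm=O(g^3B^2m^2)$.

As $gB=2rq^{r+3}$, there is a constant $c_0$ such that a $(1-\varepsilon)$-approximation separates the two cases whenever $\varepsilon\le q^{-c_0}$. Given a small $\varepsilon$, choose $q=\lfloor\varepsilon^{-1/c_0}\rfloor$. Then $1/\varepsilon\le q^{2c_0}$, and (3) gives the claim with $\alpha=\alpha_0/(2c_0)$. □

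*Proof of Theorem 1.5(ii).* Use Lemma 3.2, which gives $D\le2rq^{r+3}n$ and determines $S_{\max}$ exactly. For the first claim, take the largest $q$ with $2rq^{r+3}\le\rho$. Then $\rho\le q^{O(1)}$. For the second, take the largest $q$ with $2rq^{r+3}\le N^{\eta/2}$ and $q^{r(r+2)}\le N$. Then $D\le n^{1+\eta}$ and $n^\eta\le q^{O(1)}$, with a constant independent of $\eta$. In both cases apply (3). □

### 3.3 Variants

Three small changes to the instances of Theorem 1.3 give the same bound, under ETH, for other versions of the problem.

*The sign of the optimum.* Give every arc leaving the depot the cost $R_0+\lambda(S^*-1)$. Then it takes time $n^{\Omega(n)}$ merely to decide whether some subtour has positive profit, which is the test that ends column generation. The same holds for approximating the profit within any factor. This is why Theorem 1.4(i) measures the error against the revenue.

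*Prescribed distances.* Impose any polynomially bounded travel costs, and multiply all unit profits by $1+n\max c_{uv}$. An optimal subtour must still maximise the revenue. So the bound holds, for example, for equally spaced cities on a line.

*Closed walks.* For each city $v\ne s$, add commodities $(s,v)$ and $(v,s)$ of demand 1 whose unit profit exceeds the old value of $\sum p_{uv}d_{uv}$. Raise the capacity by $n-1$, and set all travel times to 1 and $T=n$. Even if cities may be revisited, an optimal walk ships all new commodities and is thus a Hamiltonian cycle. The new commodities then occupy exactly $n-1$ units on every arc. So the bound does not depend on routes being required to be cycles.

## 4 Algorithms for the MSP

In this section we prove the two upper bounds. We may assume $D\ge1$. We split the depot into a first city $s$ and a last city $s'$, so that a route becomes a path on at most $n+1$ cities.

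### 4.1 Small Capacities

*Proof of Theorem 1.5(i).* A state consists of the set of cities visited, the current city, the elapsed time, and the amount on board for each destination on leaving that city. For each state we store the largest profit with which it can be reached, crediting revenue at pickup.

A transition moves to a new city $u$, unloads the goods for $u$, and loads at most $d_{uv}$ units for each unvisited $v$, subject to the capacity. The goods from $s$ are loaded in the same way at the start. The route must end at $s'$ with an empty vehicle. There are at most $\binom{D+n}{n}\le(e(1+D/n))^n$ cargo vectors, and each transition is specified by a city and one such vector. The bound follows. □

### 4.2 A Divide-and-Conquer Algorithm

If $\varepsilon<1/n$, we try all routes and apply Lemma 1.2. This takes time $n^{O(n)}\le(1/\varepsilon)^{O(n)}$ and polynomial space. So assume $\varepsilon\ge1/n$, and put $\theta=\varepsilon/2$. Let $\hat R$ be a power of two, which serves as a guess of the revenue, and let $\xi=\theta\hat R/(4n)$.

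The procedure $\mathrm{Solve}(U,a,b,\kappa,j)$ receives a set $U$ of cities, end points $a,b\in U$, a *residual capacity* $\kappa(u,v)$ for every arc within $U$, and a depth $j$. It returns a list of paths from $a$ to $b$ with city set $U$, each with an integer *grade*. If $|U|=1$, it returns the trivial path with grade 0. Otherwise it sets $k=\lceil2^{j+1}/\theta\rceil$ and runs through all choices of

- a partition $U=U_1\cup U_2$ with $|U_1|=\lceil|U|/2\rceil$, $a\in U_1$ and $b\in U_2$;
- a *middle arc* $(a',b')$ with $a'\in U_1$ and $b'\in U_2$;
- *levels* $y:U\to\{0,\dots,k\}$.

For each choice it performs three steps.

*Step 1.* Maximise $\sum p_{uv}z_{uv}$ over fractional amounts $0\le z_{uv}\le d_{uv}$, for $u\in U_1$ and $v\in U_2$, subject to

$$\sum_{u:\,y(u)\le h}\ \sum_{v}z_{uv}\le\frac{hD}{k},\qquad \sum_{v:\,y(v)\le h}\ \sum_{u}z_{uv}\le\frac{hD}{k}\qquad(0\le h\le k).\tag{4}$$

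Let $P$ be the optimal value.

*Step 2.* For the middle arc and the arcs within $U_1$ or $U_2$, define

$$\kappa'(u,v)=\begin{cases}\kappa(u,v)-y(u)D/k&\text{if }(u,v)=(a',b'),\text{ or }u,v\in U_1\text{ and }y(u)\le y(v),\\ \kappa(u,v)-y(v)D/k&\text{if }u,v\in U_2\text{ and }y(u)\ge y(v),\\ -1&\text{otherwise.}\end{cases}$$

Discard the choice if $\kappa'(a',b')<0$.

*Step 3.* Call $\mathrm{Solve}(U_1,a,a',\kappa',j+1)$ and $\mathrm{Solve}(U_2,b',b,\kappa',j+1)$. Join every path in the first list to every path in the second by the middle arc. The grade of the result is the sum of the two grades plus

$$\Bigl\lfloor\frac{\min(P/(1+\theta),\hat R)}{\xi}\Bigr\rfloor-\Bigl\lceil\frac{c_{a'b'}}{\xi}\Bigr\rceil.\tag{5}$$

Over all choices, the procedure keeps one path of least travel time for each grade.

**Lemma 4.1.** *Every returned path has a fractional load, of commodities within $U$, that respects $\kappa$ on each of its arcs. If this load has revenue $R$ and the path has cost $C$, then $\xi\cdot\text{grade}\le R/(1+\theta)-C$.*

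*Proof.* We use induction on $|U|$. Combine the loads of the two halves with the solution of (4). Loads are non-negative, so the halves use only arcs with $\kappa'\ge0$. Hence the levels do not decrease along the first half and do not increase along the second.

Consider an arc $(u,v)$ with $u\in U_1$. The amounts from Step 1 on this arc originate at cities of level at most $y(u)$, so by (4) they total at most $y(u)D/k$. Likewise, on an arc $(u,v)$ of the second half they total at most $y(v)D/k$. These are the quantities subtracted in Step 2, so $\kappa$ is respected. The bound on the grade follows from (5). □

**Lemma 4.2.** *Let $Q$ be a path from $a$ to $b$ with city set $U$ and cost $C$. Suppose that $Q$ has a load of commodities within $U$, with revenue $R\le\hat R$, that leaves at least $\theta D2^{-j}$ of the residual capacity unused on each of its arcs. Then $\mathrm{Solve}(U,a,b,\kappa,j)$ returns a path that takes no longer than $Q$ and satisfies*

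$$\xi\cdot\text{grade}\ge R/(1+\theta)-C-2\xi(|U|-1).$$

*Proof.* We use induction on $|U|$, the case $|U|=1$ being trivial. Choose the partition and the middle arc given by $Q$. Call a commodity *crossing* if it goes from $U_1$ to $U_2$. We apply the lemma only to loads that put at most $D$ on every arc, a property inherited by both halves, and we include this among the hypotheses.

For $u\in U_1$, let $L(u)$ be the crossing amount on the arc leaving $u$. For $v\in U_2$, let $L(v)$ be the crossing amount on the arc entering $v$. Choose the levels $y=\lceil kL/D\rceil$, which lie in $\{0,\dots,k\}$.

These levels do not decrease along the first half of $Q$. The cities of $U_1$ with level at most $h$ thus form an initial segment. If it is non-empty and ends at $u$, its crossing amount is $L(u)\le hD/k$. The same argument applies to $U_2$ in reverse. So the crossing amounts satisfy (4), and $P$ is at least their revenue.

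On each arc of $Q$, Step 2 subtracts at most the crossing amount plus $D/k\le\theta D2^{-j-1}$. The choice is therefore not discarded, and both halves satisfy the hypotheses at depth $j+1$. The two roundings in (5) lose at most $2\xi$. Finally, keeping a fastest path of each grade preserves the conclusion. □

*Proof of Theorem 1.4(i).* Try every power of two $\hat R$ from 1 up to $2\sum p_{uv}d_{uv}$, and every set $U$ containing $s$, $s'$ and some other city. Call $\mathrm{Solve}(U,s,s',\kappa,0)$ with $\kappa=-1$ on arcs of cost above $\hat R$ and $\kappa=(1+\theta)D$ on all other arcs. Load every returned path of travel time at most $T$ optimally, using Lemma 1.2. Output the best of these subtours, or stay at the depot if none is profitable.

Take any feasible subtour, with revenue $R$ and cost $C$. If $R\le C$, staying at the depot meets the guarantee. Otherwise consider the guess with $R\le\hat R<2R$ and the city set of this subtour. All its arcs cost at most $\hat R$. By Lemma 4.2 we obtain a path within the time limit for which

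$$\xi\cdot\text{grade}\ \ge\ \frac{R}{1+\theta}-C-2n\xi\ \ge\ (1-\varepsilon)R-C .$$

Divide the load from Lemma 4.1 by $1+\theta$. The result respects the capacity $D$ and has profit at least $\xi\cdot\text{grade}$. By Lemma 1.2 the optimal integral load does at least as well.

It remains to bound the time and space. Grades take $O(n^2/\theta)$ values, the depth is $O(\log n)$, and $k=O(n/\theta)$. So the space is polynomial, and so is the work per choice outside the recursive calls. A non-trivial call at depth $j$ has $|U|\le2(n+1)/2^j$. It makes at most

$$2\cdot2^{|U|}\,|U|^2\,(k+1)^{|U|}=2^{O(|U|(j+\log(1/\theta)))}$$

recursive calls. The logarithm of the product of these numbers over all depths is

$$O\Bigl(\sum_{j\ge0}\frac{n}{2^j}\bigl(j+\log(1/\theta)\bigr)\Bigr)=O\bigl(n\log(1/\varepsilon)\bigr).$$

There are at most $2^n$ initial sets and polynomially many guesses $\hat R$, which gives the stated time. □

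The guarantee has a direct use in column generation. Suppose that the master problem is the linear program of covering all demand by subtours at minimum travel cost, and that the $p_{uv}$ are the optimal dual prices of a restricted master problem. If the algorithm finds no profitable subtour, then $(1-\varepsilon)p$ is dual feasible for the full master problem. The restricted optimum is then within a factor $1/(1-\varepsilon)$ of the full linear programming optimum.

## References

[1] N. Bansal, A. Chakrabarti, A. Epstein, and B. Schieber. A quasi-PTAS for unsplittable flow on line graphs. In *Proceedings of the 38th ACM Symposium on Theory of Computing*, pages 721–729, 2006.

[2] R. Bellman. Dynamic programming treatment of the travelling salesman problem. *Journal of the ACM*, 9:61–63, 1962.

[3] M. Cygan, F.V. Fomin, A. Golovnev, A.S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. *Journal of the ACM*, 64(3), 2017.

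[4] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. Technical Report TR16-128, Electronic Colloquium on Computational Complexity, 2016.

[5] Y. Gurevich and S. Shelah. Expected computation time for Hamiltonian path problem. *SIAM Journal on Computing*, 16:486–502, 1987.

[6] M. Held and R.M. Karp. A dynamic programming approach to sequencing problems. *Journal of the Society for Industrial and Applied Mathematics*, 10:196–210, 1962.

[7] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[8] D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 47:675–702, 2018.

[9] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proceedings of the 44th International Colloquium on Automata, Languages, and Programming*, 2017.

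[10] C. McDiarmid. On the span in channel assignment problems: bounds, computing and counting. *Discrete Mathematics*, 266:387–397, 2003.

[11] C.H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43:425–440, 1991.

[12] A. Socała. Tight lower bound for the channel assignment problem. *ACM Transactions on Algorithms*, 12(4), 2016.

[13] P. Traxler. The time complexity of constraint satisfaction. In *Proceedings of the 3rd International Workshop on Parameterized and Exact Computation*, pages 190–201, 2008.

[14] B. Verweij and K. Aardal. The merchant subtour problem. Manuscript, October 2000.

[15] J. Ye, Y. Chen, and Z.-Z. Chen. Approximation algorithms for weighted dial-a-ride. arXiv:2612.06677, 2026.

[16] J. Zhao and M. Xiao. Approximation and inapproximability of non-preemptive dial-a-ride. arXiv:2610.30021, 2026.
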